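# An autoassociative memory for arbitrary pattern sets with N + O(1) uniformly coupled Kuramoto oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillatory memories usually keep their patterns in programmable connections or in an external signal. We show that, in the noise-free Kuramoto model with uniform all-to-all coupling, the natural frequencies alone can take over this role. There is an absolute constant $C$ such that $N+C$ oscillators can store any set of binary patterns with $N$ pixels and map every input to a nearest stored pattern, close to which the output remains forever. This holds on an open set of frequencies, and with probability arbitrarily close to one if the $C$ helper oscillators start at random phases. More generally, the same number of oscillators can follow any Lipschitz vector field on the $N$-torus, with any prescribed accuracy on each of infinitely many consecutive time windows. These are existence results: we do not bound the required frequency precision, bandwidth or recognition time.

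## I. Introduction

Coupled oscillators are among the simplest systems with collective behavior, and the Kuramoto model [1] is their standard description. Since oscillators can be built in many technologies, they have long been considered as hardware for neural computation. The basic test case is the *autoassociative memory*, which receives a damaged pattern and returns the most similar of $M$ stored patterns with $N$ pixels each. Following Hopfield [2], the stored patterns are represented by attractors and the input by an initial condition.

Every such device has to keep the patterns somewhere:

- Hebbian oscillator networks keep them in $\mathcal O(N^2)$ adjustable connections [3].
- The neurocomputer of Hoppensteadt and Izhikevich [4,5] has only $\mathcal O(N)$ connections, but needs an external signal that encodes all couplings.
- The MONACO architecture of Heger and Krischer [6] generates this signal internally with a second set of oscillators. It uses $\mathcal O(NM)$ connections, which was argued to be optimal because the patterns contain $NM$ pixels. Recognition is guaranteed for at most about $N/2M$ errors.

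Later work increased the capacity through higher-order couplings [7], or through sparse graphs with exponentially many stable states whose form is dictated by the graph [8]. Natural frequencies have been trained as weights of classifiers [9], and forced Kuramoto networks with a trained feedback loop have reproduced chaotic attractors numerically [10]. It is also known that resonances among frequencies create effective couplings that are absent from the wiring [11].

The common idea of Refs. [4–6] is to replace connections by frequencies. Here we ask how far this replacement can go, and find that it can be complete. We use the plain Kuramoto model, without weights, modulators or external signals. One oscillator per pixel and a fixed number $C$ of helpers suffice for nearest-pattern recognition with any set of patterns. The number $C$ depends neither on $N$, nor on the patterns, nor on the accuracy.

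Realizing arbitrary dynamics inside a given class of equations usually requires a free function or a growing number of variables, as in Ref. [12]. Universal formulas and differential equations of fixed size are known from approximation theory [13–15]. We combine an idea from that field with frequency multiplexing, and show that both can be carried out stably by uniformly coupled oscillators.

Sec. II describes the architecture and states the results. Sec. III analyzes the dynamics, and Sec. IV derives guaranteed recognition. Sec. V compares the construction with earlier ones and explains its costs.

## II. An architecture without programmable connections

The network consists of $N+C$ oscillators with phases in $\mathbb T=\mathbb R/2\pi\mathbb Z$:
$$\dot\vartheta_j=\omega_j+\epsilon\sum_k\sin(\vartheta_k-\vartheta_j).\tag{1}$$
Every oscillator is connected only to the common mean field. Oscillators $1,\dots,N$ carry the pixels. The others, including one labeled $0$, are *helpers*. The system state is read out as
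$$x_i=2(\vartheta_i-2\vartheta_{i-1})+\ell_0+i\,\ell_1,\qquad i=1,\dots,N,\tag{2}$$
with two reference phases formed from five of the helpers:
$$\ell_0=2(\vartheta_{a_0}+\vartheta_{b_0}-\vartheta_{b_1}),\qquad \ell_1=4(\vartheta_{a_0}+\vartheta_{b_0}-\vartheta_{a_3}-\vartheta_{b_3}).$$
This readout is the same for every task.

A *random start at* $x\in\mathbb T^N$ is obtained as follows. The helper phases are independent and uniform. Then Eq. (2) is solved successively for $\vartheta_1,\dots,\vartheta_N$, each time choosing one of the two solutions by a fair coin.

We write $\Phi^X_t$ for the flow of a vector field $X$, and $|\cdot|$ for the maximum distance on a torus.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge1$, let $X$ be a Lipschitz vector field on $\mathbb T^N$, and let $\epsilon,\eta,T>0$. Then there are a nonempty open set of frequency vectors $\omega\in\mathbb R^{N+C}$, a time factor $\tau>0$ and a compact set $U\subset\mathbb T^{N+C}$ such that:*

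*(a) For every $x\in\mathbb T^N$, a random start at $x$ lies in $U$ with probability at least $1-\eta$.*

*(b) For these $\omega$, every solution of Eq. (1) that starts in $U$ satisfies*
$$\big|x(\tau(nT+t))-\Phi^X_t\big(x(\tau nT)\big)\big|<\eta\qquad\text{for }0\le t\le T,\quad n=0,1,2,\dots$$

Errors may accumulate from one time window to the next. Near a stable fixed point of $X$ they do not, and this yields the memory. As in Ref. [6], a pattern $\vec\alpha\in\{\pm1\}^N$ is represented by a point $x(\vec\alpha)$ through $+1\mapsto0$ and $-1\mapsto\pi$.

**Theorem 2.** *Let $\vec\alpha^1,\dots,\vec\alpha^M$ be any distinct patterns, $1\le M\le2^N$, and let $\epsilon,\eta>0$. With the same $C$, there are a nonempty open set of frequency vectors, a time $t_0$ and a set $U$ with property (a) such that the following holds for all $2^N$ inputs $\vec\alpha^d$. Every solution that starts in $U$ with $|x(0)-x(\vec\alpha^d)|\le\pi/3$ satisfies*
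$$|x(t)-x(\vec\alpha^{m'})|<\eta\qquad\text{for all }t\ge t_0.$$
*Here $\vec\alpha^{m'}$ is the stored pattern nearest to $\vec\alpha^d$ in Hamming distance, with ties resolved by the smallest index.*

An integer linear readout onto $\mathbb T^N$ needs at least $N$ oscillators. For such readouts, the size in Theorem 1 is therefore optimal up to the additive constant.

## III. Analysis of the dynamics

### A. Simplification by separation of time scales

The proof is a finite chain of reductions, so we first make precise what one reduction achieves. All vector fields are Lipschitz. A *readout* is a surjective map $\Pi$ between tori given by an integer matrix. Each fiber $\Pi^{-1}(x)$ carries its uniform probability measure.

A family $\mathcal F$ of vector fields *emulates* $X$ through $\Pi$ if, for all $\eta,T>0$, there are $F\in\mathcal F$, $\tau>0$ and a compact set $U$ such that:

- **(E1)** $U$ has measure at least $1-\eta$ in every fiber.
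- **(E2)** $\Phi^F_{\tau T}(U)\subset\operatorname{int}U$.
- **(E3)** $|\Pi\Phi^F_{\tau t}(u)-\Phi^X_t(\Pi u)|<\eta$ for $u\in U$ and $0\le t\le T$.

By compactness, these conditions survive small perturbations of $F$. Multiplying $F$ by a positive constant only changes $\tau$, so $\epsilon$ can be rescaled to any value. Theorem 1 thus follows if the networks (1) emulate $X$ through the readout (2).

**Lemma 1.** *(i) If $X_n\to X$ uniformly, then $\{X_n\}$ emulates $X$ through the identity.*

*(ii) Suppose that $\mathcal F'$ emulates $X$ through $\Pi_2$, and that $\mathcal F$ emulates each member of $\mathcal F'$ through $\Pi_1$. Then $\mathcal F$ emulates $X$ through $\Pi_2\Pi_1$. The map $\Pi_1$ may depend on the member, provided $\Pi_2\Pi_1$ does not.*

*Proof.* For (i), take $U$ to be the whole torus and use Gronwall's inequality.

For (ii), choose $F',\tau_2,U_2$ for the parameters $(\eta/2,T)$. Then choose $F,\tau_1,U_1$ emulating $F'$ for $(\eta',\tau_2T)$. Put $\tau=\tau_1\tau_2$ and $U=U_1\cap\Pi_1^{-1}(U_2)$. For small $\eta'$, (E1) follows from Fubini's theorem and (E3) from the triangle inequality. Condition (E2) holds because $\Phi^{F'}_{\tau_2T}(U_2)$ is a compact subset of $\operatorname{int}U_2$. ∎

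Twice, $\Pi_1$ will be linear only after a *shear*, which adds to some angles a function of the others. Shears preserve volume, and our arguments need them to be smooth only near the orbits starting in $U$. In both cases the shear leaves the composite readout unchanged, and hence also preserves the measures on its fibers.

The next two lemmas are versions of classical averaging [16]. They are proved in Appendix A.

**Lemma 2.** *Let $F_\delta=F_0+\mathcal O(\delta)$ and $\Pi F_\delta=\delta Z+o(\delta)$ uniformly as $\delta\to0^+$, with smooth $F_0$ and $Z$. Suppose that for every $\eta$ there is a compact set $U$ with (E1) such that $\Phi_t^{F_0}(U)\subset\operatorname{int}U$ for all large $t$, and*
$$\frac1S\int_0^SZ(\Phi^{F_0}_tu)\,dt\longrightarrow X(\Pi u)\qquad(S\to\infty)$$
*uniformly on $U$. Then the fields $F_\delta$ emulate $X$ as $\delta\to0$.*

We use two special cases repeatedly.

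- *Averaging.* Let $\dot u=\Lambda k+F(u)$ with an integer vector $k$, and let the fibers of $\Pi$ be the circles $u+\mathbb Rk$. As $\Lambda\to\infty$, these fields emulate the fiber average of $\Pi F$. Here $U$ is the whole torus.
- *Slaving.* Let $\dot x=Z(x,z)+o(1)$ and $\dot z=\Gamma H(x,z)+\mathcal O(1)$ with $z\in\mathbb T$. Suppose that $H(x,\cdot)$ has zeros, all simple and given by continuous functions of $x$. If $Z(x,z)=X(x)$ at every attracting zero, these fields emulate $X$ as $\Gamma\to\infty$. Here $U$ omits short open arcs around the repelling zeros.

**Lemma 3.** *Let $\dot u=\Omega+\delta F_1(u)+\delta^2F_2(u)$ with trigonometric polynomials $F_1,F_2$. Let $\langle\cdot\rangle$ retain the Fourier modes with $k\cdot\Omega=0$, and define $h$ by*
$$(\Omega\cdot\nabla)h=F_1-\langle F_1\rangle,\qquad\langle h\rangle=0.$$
*Put $F_0=\langle F_1\rangle$ and $Z=\Pi\langle F_2+DF_1\,h\rangle$. Suppose that $\Pi\Omega=0$ and $\Pi F_0=0$, and that $F_0,Z,X$ admit sets $U$ as in Lemma 2 that are invariant under $u\mapsto u+\Omega t$. Then these fields emulate $X$ as $\delta\to0$.*

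### B. Resonances as connections

The helpers will form a controller that touches the pixels through a single oscillator, the *hub*. A smooth map $Y:\mathbb T^D\to\mathbb R^D$ is called a *controller of dimension $D$*. Together with any $\nu\in\mathbb R^N$, it defines the *closed loop*
$$\dot\zeta=\nu+Bg,\qquad\dot\psi=-G+Y_1(y),\qquad\dot y_j=Y_j(y)\quad(2\le j\le D).\tag{3}$$
Here $\zeta\in\mathbb T^N$, $y_1=2\psi$, and
$$g_i=2^{-i}\cos(\zeta_i+\psi),\qquad G=\sum_{i=1}^Ng_i,\qquad(Bg)_i=g_i-2g_{i-1},\qquad g_0=0.$$
The matrix $B$ is invertible, and $|G|<1$.

**Proposition 1.** *For all $D$ and $K$ there is a number $C(D,K)$ such that, for every $N$, the networks (1) with $N+C(D,K)$ oscillators emulate each closed loop with a controller of the form*
$$Y_j(y)=\sum_{|k|_1\le K}c_{jk}\cos(k\cdot y).\tag{4}$$
*The readout does not depend on $\nu$ or on the $c_{jk}$.*

*Proof.* **Choice of frequencies.** We arrange the oscillators in *nodes* $p$, each with a base frequency $\Omega(p)$ and a phase $\phi_p$. A *link* $(p,q,p')$ from $p$ to $p'$ is a designated triple of nodes with $\Omega(p)+\Omega(p')=2\Omega(q)$. Its angle is $\chi=\phi_p+\phi_{p'}-2\phi_q$. There are three kinds of building blocks.

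*Mirrored pairs.* For $0\le j\le D$, take nodes $a_j,b_j$ with $\Omega(b_j)=-\Omega(a_j)$. For $j\ge1$, put
$$\psi_j=\phi_{a_j}+\phi_{b_j}-\phi_{a_0}-\phi_{b_0},\qquad y_j=2\psi_j.\tag{5}$$
The hub is $a_1$, and $\psi=\psi_1$.

*Rings.* There is one ring for each term $(j,k)$ of Eq. (4) with $k\ne0$. With $n=2|k|_1$, write
$$k_1\psi_1+\dots+k_D\psi_D=\sum_{l=1}^n(\phi_{t_l}-\phi_{t'_l}),$$
where the $t_l,t'_l$ are nodes of mirrored pairs. Take $n+1$ new *private* nodes $e_1,\dots,e_{n+1}$ and form the word
$$(q_1,\dots,q_L)=(e_1,t_1,e_2,\dots,t_n,e_{n+1},\ e_1,t'_1,e_2,\dots,t'_n,e_{n+1}),\qquad L=4n+2.$$
Starting from $u_0=a_j$, define new *ring nodes* $u_1,\dots,u_{L-1}$ by
$$\Omega(u_l)=2\Omega(q_l)-\Omega(u_{l-1}).$$
Each private node occurs once at an odd and once at an even position. The $t_l$ occur at even positions and the $t'_l$ at odd ones. Hence $\sum_l(-1)^l\Omega(q_l)=0$, and the recursion closes with $u_L=a_j$. The links of the ring are $(u_{l-1},q_l,u_l)$. The alternating sum of their angles gives
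$$\chi_L-\chi_1=-k\cdot y-\sum_{l=2}^{L-1}(-1)^l\chi_l.\tag{6}$$

*Octaves.* The oscillators $i=0,\dots,N$ are nodes with $\Omega(i)=\Omega(a_1)+2^iR$, where $R$ is large. Their links are $(a_1,i-1,i)$ for $1\le i\le N$. These have angles $\zeta_i+\psi$, where
$$\zeta_i=\phi_i-2\phi_{i-1}+\phi_{a_0}+\phi_{b_0}-\phi_{b_1}.\tag{7}$$

We fix rationally independent values for all $\Omega(a_j)$ and all private frequencies. Appendix A shows that, for large $R$, the nodes have distinct base frequencies and the links are the only three-term arithmetic progressions among them.

Each node consists of $m_p=1$ oscillator, except that the node $u_1$ of each ring is a *twin* of $m_p=2$ oscillators. The number of helpers depends only on $D$ and $K$.

**First reduction.** Put $\omega=\Omega+\epsilon^2\mu$, with $\mu$ constant on each node, and apply Lemma 3 with $\delta=\epsilon$.

The field $F_0$ couples only the two members $\vartheta',\vartheta''$ of each twin. Use the sheared coordinates $d=\vartheta'-\vartheta''\in(-\pi,\pi)$ and $\phi=\vartheta''+d/2$. Then $F_0$ reads $\dot d=-2\sin d$, $\dot\phi=0$. The sets $U=\{|d|\le\pi-\eta'\text{ for all twins}\}$ with small $\eta'$ are therefore admissible, and the second-order term is to be evaluated at $d=0$. By Appendix A, it equals
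$$m_p\dot\phi_p=\text{const}_p+\sum_{\text{links to }p}w\cos\chi-\sum_{\text{links from }p}w\cos\chi.\tag{8}$$
The strength of a link $(p,q,p')$ is
$$w=\frac{m_pm_{p'}}{\Omega(p')-\Omega(p)}\ne0,$$
and the constants can be chosen freely through $\mu$. The middle node of a link feels no force from it.

As readout we take all $\zeta_i$, all $\psi_j$, and the angles $\chi_1,\dots,\chi_{L-1}$ of every ring. These linear forms vanish on $\Omega$. They are independent, since each introduces a new node when they are ordered as $\psi,\zeta,\chi$. By Eq. (6), the system (8) closes in these variables. The networks (1) thus emulate it, with arbitrary constant velocities for all these angles.

**Second reduction.** The octave links contribute the forces $g_i/R$. Give the angle $\chi_1$ of ring $r$ the constant velocity $R\Delta_r$, where the $|\Delta_r|$ are nonzero and distinct. Give $\chi_2,\dots,\chi_{L-1}$ no constant velocity, and give $\zeta_i$ and $\psi_j$ arbitrary constants times $1/R$.

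After rescaling time, Lemma 3 applies with $\delta=1/R$ and readout $(\zeta,\psi_1,\dots,\psi_D)$. The field $F_1$ consists of the ring forces. The field $F_2$ consists of the octave forces and the arbitrary constants.

By Eq. (6), the two outer angles $\chi_1,\chi_L$ of ring $r$ both rotate with frequency $\Delta_r$. Hence $F_0$ contains only the inner links, and it moves only ring nodes. With $f_l=w_l\cos\chi_l$ for $2\le l\le L-1$ and $f_L=0$, it gives
$$\dot\chi_2=\tfrac12f_2-f_3,\qquad\dot\chi_l=f_{l-1}-f_{l+1}\quad(3\le l\le L-1).\tag{9}$$
Appendix B shows that almost all solutions converge to one asymptotically stable fixed point, at which every inner angle is $\pm\pi/2$. We define $U$ by restricting the inner angles of each ring to a large compact subset of this basin that contains a neighborhood of the fixed point. The number of inner links is even, so Eq. (6) gives
$$\cos(\chi_L-\chi_1)=\pm\cos(k\cdot y)$$
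at the fixed point, with a fixed sign.

It remains to compute $\langle DF_1\,h\rangle$. The $\zeta$-components of $F_1$ vanish. A ring attached to $a_j$ contributes $w_L\cos\chi_L-w_1\cos\chi_1$ to $\dot\psi_j$. It contributes
$$\Delta_r^{-1}(w_1\sin\chi_1\;v_1+w_L\sin\chi_L\;v_L)$$
to $h$, where $v_l$ is the velocity caused by a unit force in link $l$. By Eq. (8), the angles $(\chi_1,\chi_L)$ change at the rates $(-\frac12,-1)$ along $v_1$ and $(1,0)$ along $v_L$. Products of terms from different rings average to zero, because the $|\Delta_r|$ are distinct. The ring therefore adds
$$\frac1{\Delta_r}\Big\langle2w_1w_L\sin\chi_1\sin\chi_L-\tfrac12w_1^2\sin^2\chi_1\Big\rangle=\pm\frac{w_1w_L}{\Delta_r}\cos(k\cdot y)-\frac{w_1^2}{4\Delta_r}$$
to $\dot\psi_j$ at the fixed point. The octave forces add $Bg$ to $\dot\zeta$ and $-G$ to $\dot\psi_1$.

Passing to $y_j=2\psi_j$ for $j\ge2$, we obtain Eqs. (3) and (4). The constant terms are arbitrary, and the choice of the $\Delta_r$ gives a dense set of the other coefficients. Lemma 1 completes the proof. ∎

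### C. A controller of fixed size

Approximating a given controller by its Fourier series would require more and more rings. The next result avoids this.

**Proposition 2.** *There are absolute constants $D$ and $K$ such that the closed loops with controllers (4) emulate every closed loop with a smooth controller of dimension five. The readout discards $y_6,\dots,y_D$.*

*Proof.* A *formula* is an expression built from real constants and the inputs $\cos y_j,\sin y_j$ by sums, products and the two operations
$$E\mapsto\frac1{1+E^2},\qquad E\mapsto\cos E.$$
It is *rational* if the last operation is not used. Below, "bounded" means bounded by an absolute constant. Each step adds fast variables to the controller. The terms $\nu+Bg$ and $-G$ in Eq. (3) do not involve these variables and pass unchanged through every limit.

**Step 1: Formulas of bounded length.** Let $\mathbf e(y)\in\mathbb R^{10}$ list the cosines and sines of $y\in\mathbb T^5$. The functions $\cos(c_0+\mathbf c\cdot\mathbf e(y))$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, each component of the controller is a uniform limit of sums
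$$\sum_{l=-n}^{n-1}A_l\cos\big(c_{0l}+\mathbf c_l\cdot\mathbf e(y)\big).\tag{10}$$

We let a clock angle $\beta$ visit these terms in turn. The function $\cos(\pi n\cos\beta)$ has only simple zeros. They lie where $\cos\beta=r_l=(l+\frac12)/n$, with $-n\le l<n$. Consequently, as $\lambda\to\infty$, the kernel
$$Q_\lambda(\beta)=\frac{\lambda}{1+\lambda^2\cos^2(\pi n\cos\beta)}$$
satisfies
$$\big\langle Q_\lambda(\beta)\,\varphi(\cos\beta,y)\big\rangle_\beta\longrightarrow\sum_lp_l\,\varphi(r_l,y)$$
with fixed weights $p_l>0$. The convergence is uniform in $y$ for every continuous $\varphi$.

The coefficients are stored in an irrational winding, as in Ref. [14]. The numbers $1/(1+(\pi+r_l)^2)$ are rationally independent. Indeed, the rational functions $1/(1+(t+r_l)^2)$ have distinct poles, and $\pi$ is transcendental. By Kronecker's theorem, the formula
$$A\cos\frac{\gamma}{1+(\pi+\cos\beta)^2}\tag{11}$$
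therefore approximates any prescribed values at $\cos\beta=r_l$ arbitrarily well, for suitable real $A$ and $\gamma$.

Choose twelve formulas $A(\beta),c_0(\beta),\mathbf c(\beta)$ of type (11) that approximate the values $A_l/p_l$, $c_{0l}$ and $\mathbf c_l$. Then the $\beta$-average of
$$Q_\lambda(\beta)\,A(\beta)\cos\big(c_0(\beta)+\mathbf c(\beta)\cdot\mathbf e(y)\big)$$
approximates the sum (10) uniformly. The length of this formula does not depend on $n$. We add the equation $\dot\beta=\Lambda$ and apply averaging. It now suffices to treat controllers of dimension six whose components are formulas of bounded length.

**Step 2: Removing the cosine operations.** Pick an occurrence of the operation $\cos E$ in which $E$ is rational. For an even integer $n$, put $\varphi=2\arctan(E/2n)$. Then $n\varphi\to E$ uniformly as $n\to\infty$, so we may replace $\cos E$ by $\cos n\varphi$. Both $\cos\varphi$ and $\sin\varphi$ are rational formulas whose length does not depend on $n$.

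By slaving, applied twice, we may further replace $\cos n\varphi$ by $\cos(\tilde z_1-\tilde z_2)$, where
$$\dot{\tilde z}_1=-\Gamma_1\sin(\tilde z_1-n\varphi),\qquad\dot{\tilde z}_2=-\Gamma_2\sin\tilde z_2.\tag{12}$$
The multiplication by $n$ is done by two phase-locked loops. The even function
$$P(\beta)=\frac1{1+\sin^2\beta}=\frac1{\sqrt2}\Big(1+2\sum_{l\ge1}(3-2\sqrt2)^l\cos2l\beta\Big)$$
has $P_n=\langle P(\beta)\cos n\beta\rangle_\beta>0$ for every even $n$. Introduce three angles with
$$\dot\beta'=\Lambda,\qquad\dot z_1=n\Lambda-\frac{\Gamma_1}{P_n}P(\beta'+\varphi)\sin z_1,\qquad\dot z_2=n\Lambda-\frac{\Gamma_2}{P_n}P(\beta')\sin z_2.\tag{13}$$
Put $\tilde z_1=z_1-n\beta'$ and $\tilde z_2=z_2-n\beta'$. Since
$$\big\langle P(\beta'+\varphi)\sin(\tilde z_1+n\beta')\big\rangle_{\beta'}=P_n\sin(\tilde z_1-n\varphi),$$
averaging turns Eq. (13) into Eq. (12). Moreover,
$$\cos(\tilde z_1-\tilde z_2)=\cos z_1\cos z_2+\sin z_1\sin z_2.$$
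This expression and Eq. (13) are rational, and $n$ enters them only through real constants. The composite readout simply discards $\beta',z_1,z_2$.

We have removed one cosine operation at the cost of three variables and a bounded increase in length. After a bounded number of repetitions, all components are rational.

**Step 3: Removing denominators.** Each component is now a quotient $E_1/E_2$ of trigonometric polynomials of bounded degree, with $E_2>0$. Choose $A>\max|E_1/E_2|$. Replace the component by $A\sin z$, where a new angle obeys
$$\dot z=\Gamma(E_1/A-E_2\sin z).$$
Slaving recovers $E_1/E_2$.

**Step 4: Removing sines.** Add an angle with $\dot z_0=\Gamma\cos z_0$, which is slaved to $\pi/2$. Replace every term $\sin(k\cdot y)$ by $\cos(k\cdot y-z_0)$.

The resulting controller has the form (4), with bounded dimension and degree. Lemma 1 joins the steps. ∎

### D. Reading and writing through the hub

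It remains to show that five controller variables can serve any number of pixels. We write $v=(y_3,y_4,y_5)=(s,\sigma,z)$.

**Proposition 3.** *For every $N$, the closed loops with smooth controllers of dimension five emulate every Lipschitz field $X$ on $\mathbb T^N$ through $x_i=2(\zeta_i-is)$.*

*Proof.* **Step 1: Steering the hub.** Let $W(v)$ be any smooth real function, and put $\rho=y_1+y_2$. Choose
$$Y_1=-\Gamma\sin(y_1-2W(v)),\qquad Y_2=-2Y_1+Q(\rho),\qquad(Y_3,Y_4,Y_5)=\tilde V(v,\rho),$$
with arbitrary smooth $Q$ and $\tilde V$. In the coordinates $(\zeta,\rho,v,\psi)$, only $\psi$ is fast. Its attracting zeros are $W$ and $W+\pi$.

Where $\cos(\psi-W)<0$, we apply the shear $\zeta_i\mapsto\zeta_i+\pi$ for all $i$. It does not change $x$, and it makes both attracting zeros give the same slow field. By slaving, the closed loops emulate
$$\dot\zeta=\nu+Bg,\qquad\dot\rho=-2G+Q(\rho),\qquad\dot v=\tilde V(v,\rho).\tag{14}$$
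From now on, $g$ and $G$ are evaluated at $\psi=W(v)$.

**Step 2: Measuring the force on the hub.** With a new large parameter $\Gamma$, define a coordinate $\tilde\rho$ on the circle by $\tan(\tilde\rho/2)=\Gamma\tan(\rho/2)$. Then
$$J=\frac{d\tilde\rho}{d\rho}=\Gamma\cos^2\frac{\tilde\rho}2+\frac1\Gamma\sin^2\frac{\tilde\rho}2.$$
The choice $Q=3\Gamma\cos\tilde\rho/J$ gives
$$\dot{\tilde\rho}=\Gamma\big[3\cos\tilde\rho-G(1+\cos\tilde\rho)\big]+\mathcal O(1/\Gamma).$$
Since $|G|<1$, the bracket has two simple zeros, at which
$$\cos\tilde\rho=\frac G{3-G}\in\Big(-\frac14,\frac12\Big).$$
Let $\hat G(\tilde\rho)$ be a smooth function that equals $3\cos\tilde\rho/(1+\cos\tilde\rho)$ wherever $\cos\tilde\rho\ge-\frac12$. At the zeros, $\hat G=G$.

For any smooth $V$, take $\tilde V=V(v,\hat G(\tilde\rho))$ and apply slaving to $\tilde\rho$. On the omitted short arcs, $J\ge\Gamma/4$. These arcs are thus even shorter in the coordinate $\rho$, and (E1) holds there too. The systems (14) therefore emulate every system
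$$\dot\zeta=\nu+Bg,\qquad\dot v=V(v,G),\qquad\psi=W(v).\tag{15}$$

**Step 3: Multiplexing.** Set $\nu_i=i\Lambda$, $\dot s=\Lambda$ and $\xi_i=\zeta_i-is$. Pixel $i$ now appears in $G$ at the $i$-th harmonic of the clock $s$. For small $\kappa>0$, choose
$$\begin{aligned}
W&=-\kappa\sum_i2^{i+1}\big[A_i\sin(is)+A'_i\cos(is)\big],\\
\dot z&=G\sum_i2^{i+1}\big[\lambda_i\cos(is)-\lambda'_i\sin(is)\big]-\sin z,\\
\dot\sigma&=\kappa\Lambda'.
\end{aligned}$$
Here $\mathbf A=(A_i,A'_i)_i$ is a smooth function of $(\sigma,\sin z)$. The vector $\boldsymbol\lambda=(\lambda_i,\lambda'_i)_i$ is a smooth function of $\sigma$ with $|\boldsymbol\lambda|_1\le\frac12$.

Let $\mathbf e(\xi)=(\cos\xi_i,\sin\xi_i)_i$. We insert
$$g_i=2^{-i}\big[\cos(\xi_i+is)-W\sin(\xi_i+is)\big]+\mathcal O(\kappa^2)$$
and average over $s$ by letting $\Lambda\to\infty$. This gives
$$\begin{aligned}
\dot\xi&=\kappa B\,(A_i\cos\xi_i+A'_i\sin\xi_i)_i+\mathcal O(\kappa^2),\\
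\dot z&=\boldsymbol\lambda(\sigma)\cdot\mathbf e(\xi)-\sin z+\mathcal O(\kappa).
\end{aligned}$$
In the time $\kappa t$, the limit $\kappa\to0$ slaves $z$ to $\sin z=\boldsymbol\lambda(\sigma)\cdot\mathbf e(\xi)$. Next, $\Lambda'\to\infty$ averages over $\sigma$. We have thus emulated
$$\dot\xi=B\,(\bar A_i\cos\xi_i+\bar A'_i\sin\xi_i)_i,\qquad\bar{\mathbf A}(\xi)=\big\langle\mathbf A\big(\sigma,\boldsymbol\lambda(\sigma)\cdot\mathbf e(\xi)\big)\big\rangle_\sigma.\tag{16}$$

**Step 4: Choosing the modulation.** By the Stone–Weierstrass argument used for Eq. (10), every continuous map $\mathbb T^N\to\mathbb R^{2N}$ is a uniform limit of finite sums
$$\sum_l\mathbf c_l\big(\boldsymbol\lambda_l\cdot\mathbf e(\xi)\big)$$
with smooth $\mathbf c_l:\mathbb R\to\mathbb R^{2N}$. By rescaling the argument of $\mathbf c_l$, we may assume $|\boldsymbol\lambda_l|_1\le\frac12$.

Every such sum is of the form $\bar{\mathbf A}$. To see this, choose disjoint closed arcs $I_l$ and let $\boldsymbol\lambda(\sigma)=\boldsymbol\lambda_l$ on $I_l$. Take smooth functions $\varphi_l$ of mean one supported in $I_l$, and put $\mathbf A(\sigma,t)=\sum_l\varphi_l(\sigma)\mathbf c_l(t)$.

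In particular, $\bar{\mathbf A}$ can approximate $(Z_i\cos\xi_i,Z_i\sin\xi_i)_i$ with $Z(\xi)=\frac12B^{-1}X(2\xi)$. Then Eq. (16) approximates $\dot\xi=\frac12X(2\xi)$, which is $\dot x=X(x)$ for $x=2\xi$. ∎

*Proof of Theorem 1.* Take $D$ and $K$ from Proposition 2, and let $C=C(D,K)$. Propositions 1–3 and Lemma 1 show that the networks (1) emulate $X$. By Eqs. (5) and (7), with $s=y_3=2\psi_3$, the composite readout is Eq. (2). The uniform measure on its fiber over $x$ is the law of a random start at $x$. Thus (E1) gives (a), and iterating (E2) and (E3) gives (b). ∎

### E. Intuitive explanation of the mechanism

Each pixel oscillator is close to a resonance with its neighbor and the hub, and each has its own small detuning. The total force on the hub therefore carries all pixel values on separate frequency channels. The controller measures one linear combination of these values at a time. It answers by shaking the hub with a waveform that pushes every pixel by a chosen amount. Cycling through many such combinations builds up the desired vector field.

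The waveforms are complicated, but they are functions of only a few variables. Their shapes are encoded in the real numbers $\gamma$ of Eq. (11), and ultimately in the detunings of the rings.

## IV. Basins of attraction and guaranteed recognition

Theorem 1 allows us to design the basins of attraction directly.

*Proof of Theorem 2.* Regard the cube $(-1,\pi+1)^N$ as a subset of $\mathbb T^N$, and write $x^m=x(\vec\alpha^m)$. Let $V_m$ be the set of points of the cube at which $m$ is the unique minimizer of
$$\|x-x^m\|_2^2+m/M.$$
The sets $V_m$ are disjoint, open and convex. For $x=x(\vec\alpha^d)$, the first term is $\pi^2$ times the Hamming distance. Hence $x(\vec\alpha^d)\in V_{m'}$, with $m'$ as in the theorem. In particular, $x^m\in V_m$.

For small $r$, let $K_m$ be the convex hull of the closed balls of radius $r$ around all points $x(\vec\alpha^d)$ in $V_m$. This is a compact subset of $V_m$. Choose a smooth field $X_0$ on the torus with
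$$X_0(x)=x^m-x\quad\text{on }K_m.$$
Each $K_m$ is forward invariant and contracts uniformly to $x^m$.

Let $H$ be a diffeomorphism of the circle that fixes $0$ and $\pi$ and maps the arcs of radius $\pi/3$ around them into the arcs of radius $r$. Apply $H$ to every coordinate and define $X$ by $\Phi^X_t=H^{-1}\Phi^{X_0}_tH$. Then each $x^m$ is asymptotically stable for $X$. The ball of radius $\pi/3$ around each input converges uniformly to the correct $x^{m'}$.

Choose $r'\le\min(\eta,\pi/3)$ such that orbits of $X$ starting within $r'$ of any $x^m$ stay within $\eta/2$ of it. Choose $T$ such that $\Phi_T^X$ maps each input ball to within $r'/2$ of its target. Now apply Theorem 1 with this $T$ and with accuracy $r'/2$.

At time $t_0=\tau T$, the readout is within $r'$ of $x^{m'}$. The ball of radius $\pi/3$ around $x^{m'}$ is itself an input ball with target $x^{m'}$. By induction, the readout is within $r'$ of $x^{m'}$ at all positive multiples of $t_0$. Between these times, its distance is less than $\eta/2+r'/2\le\eta$. ∎

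## V. Discussion

The construction rests on three features:

1. *Resonances replace wires.* In Refs. [4–6], accidental relations among frequencies cause errors and are excluded with Golomb rulers. Here, selected three-term progressions are the connections.
2. *Real parameters replace additional units.* A more complicated task changes the detunings, but not the number of rings.
3. *The modulation is generated internally.* This is the principle of MONACO [6]. By Proposition 3, the generator need not grow with the network.

The following table compares the architectures.

| Architecture | Oscillators | Connections | Patterns stored in | Recognition |
|---|---|---|---|---|
| Hebbian, second harmonic [3] | $N$ | $\mathcal O(N^2)$ | weights | of order $N/\log N$ random patterns are stable |
| Neurocomputer [4,5] | $N$ | $\mathcal O(N)$ | external signal | patterns are not isolated attractors |
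| MONACO [6] | $2N$ | $\mathcal O(NM)$ | wiring of the modulation | guaranteed up to about $N/2M$ errors for orthogonal patterns |
| Theorem 2 | $N+C$ | $\mathcal O(N)$ | natural frequencies | any pattern set and any input, with probability at least $1-\eta$ |

The counting argument for $NM$ connections thus bounds the stored information, but not the number of connections. This information is still present. For $\eta<\frac12$, no frequency vector can serve two different pattern sets, because a pattern belonging to only one of them would have two different outputs. A list of frequency vectors that covers all sets of $M$ patterns therefore has at least $\binom{2^N}M$ entries. Selecting one takes at least $M(N-\log_2M)$ bits.

The construction is not a practical design. The constant $C$ is large and has not been optimized. The octave tuning alone needs a bandwidth exponential in $N$. The nested limits give no useful bound on the recognition time or on the size of the open set of frequencies. All results concern the exact phase model (1), without noise or delays.

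## VI. Summary & Outlook

We proved that $N+C$ uniformly coupled Kuramoto oscillators emulate every Lipschitz flow of $N$ phases, in the sense of Theorem 1. Only the natural frequencies are adjusted, and $C$ is an absolute constant. As a consequence, one fixed wiring can store any set of patterns and perform nearest-pattern recognition with a permanently stable output.

Several questions remain. The smallest possible $C$ is unknown. It would be useful to know which pattern sets can be stored with polynomial bandwidth and recognition time while $C$ stays fixed. Finally, phase noise limits the usable frequency precision, and the resulting tradeoff between noise and the number of helpers remains to be determined.

## Appendix A: Averaging and frequency restrictions

### 1. Proof of Lemma 2

Fix $\eta,T,U$ and a small $\gamma>0$. Choose $S_0$ such that, for all $S\ge S_0$, we have $\Phi_S^{F_0}(U)\subset\operatorname{int}U$ and the time average of $Z$ is within $\gamma$ of $X\circ\Pi$ on $U$. The union of the sets $\Phi_S^{F_0}(U)$ over $S_0\le S\le2S_0$ is compact. It therefore has a compact neighborhood $U'\subset\operatorname{int}U$.

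For small $\delta$, choose $S\in[S_0,2S_0]$ such that $T/(\delta S)$ is an integer. Over a time $S$, orbits of $F_\delta$ and $F_0$ differ by $\mathcal O(\delta)$. Hence $\Phi_S^{F_\delta}(U)\subset U'$. The readouts $x_n$ at the times $nS$ obey
$$x_{n+1}=x_n+\delta S\,\big(X(x_n)+\text{error}\big),\qquad|\text{error}|\le2\gamma.$$
This is a perturbed Euler scheme for a Lipschitz field. Up to time $T/\delta$, it deviates from the flow of $X$ by $\mathcal O(\gamma+\delta S_0)$. Between two steps, the readout moves by $\mathcal O(\delta S_0)$. Choosing first $\gamma$ and then $\delta$ small proves (E2) and (E3) with $\tau=1/\delta$. ∎

The same argument allows time-dependent remainders, and initial points at distance $\mathcal O(\delta)$ from $U$.

### 2. Proof of Lemma 3

The substitution $u=v+\delta h(v)$ gives
$$\dot v=\Omega+\delta F_0+\delta^2(F_2+DF_1\,h-Dh\,F_0)+\mathcal O(\delta^3).$$
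A second substitution, of size $\mathcal O(\delta^2)$, removes the nonresonant modes at second order. Only finitely many modes occur, so both substitutions are well defined for small $\delta$. Since $F_0$ has only resonant modes and $h$ has none, $\langle Dh\,F_0\rangle=0$.

In the frame rotating with $\Omega$ and in the time $\delta t$, the field becomes
$$F_0+\delta\langle F_2+DF_1\,h\rangle+\mathcal O(\delta^2),$$
with a time-dependent remainder. The rotation changes neither $U$ nor the readout, so the proof of Lemma 2 applies. Undoing the substitutions moves points by $\mathcal O(\delta)$. This is harmless because $U'$ has positive distance from the complement of $U$. ∎

### 3. The second-order term of the Kuramoto model

Write $\Omega_j$ for the base frequency of oscillator $j$, and omit all terms with a vanishing denominator. For $F_{1,j}=\sum_k\sin(\vartheta_k-\vartheta_j)$ we have
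$$h_j=-\sum_l\frac{\cos(\vartheta_l-\vartheta_j)}{\Omega_l-\Omega_j},\qquad(DF_1\,h)_j=\sum_k\cos(\vartheta_k-\vartheta_j)(h_k-h_j).$$
Expanding the products yields
$$\begin{aligned}
2(DF_1\,h)_j={}&\sum_{k,l}\frac{\cos(\vartheta_k-\vartheta_l)+\cos(\vartheta_k+\vartheta_l-2\vartheta_j)}{\Omega_l-\Omega_j}\\
&-\sum_{k,l}\frac{\cos(\vartheta_l-\vartheta_j)+\cos(\vartheta_j+\vartheta_l-2\vartheta_k)}{\Omega_l-\Omega_k}.
\end{aligned}$$
Resonant terms with two phases are constant when the twins are synchronized. Resonant terms $\cos(\vartheta_k+\vartheta_l-2\vartheta_j)$ cancel under the exchange of $k$ and $l$. The last term is resonant when $\Omega_l-\Omega_k=(\Omega_l-\Omega_j)/2$. It then contributes
$$\frac{\cos(\vartheta_j+\vartheta_l-2\vartheta_k)}{\Omega_j-\Omega_l}$$
to $\langle DF_1\,h\rangle_j$. The middle node of every link is a single oscillator, so summing over the members of the end nodes gives Eq. (8).

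### 4. Absence of unintended resonances

First disregard the octaves. Every base frequency is an integer combination of the rationally independent generators. Call its vector of coefficients of the private frequencies its *signature*.

- Nodes of mirrored pairs have signature zero.
- Private nodes have unit vectors as signatures.
- A ring node $u_l$ has signature $2(-1)^{l+1}\mathbf 1_{S_l}$, where $S_l$ is the set of private nodes occurring exactly once in $q_1,\dots,q_l$.

Along a ring, the indices in $S_l$ run through the list
$$\emptyset,\ \{1\},\ \{1,2\},\ \dots,\ \{1,\dots,n+1\},\ \{2,\dots,n+1\},\ \dots,\ \{n+1\},\ \emptyset.$$
The empty set occurs only for $l=0$ and $l=L$. Every other set occurs for one value of $l$ or for two consecutive values. Different rings use different private nodes. Hence all ring nodes have distinct nonzero signatures, and all nodes have distinct frequencies.

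Now let $\Omega(p)+\Omega(p')=2\Omega(q)$ with $p\ne p'$. By parity of the signatures, neither end is private. There are three cases.

1. *The middle is a ring node.* On its support, the two end signatures add up to $\pm4$. Both ends then have the sign of the middle, so they cannot cancel elsewhere. They have equal signatures, which contradicts $p\ne p'$.
2. *The middle is a private node $e$.* The end signatures must be $2\cdot\mathbf 1_S$ and $-2\cdot\mathbf 1_{S\setminus\{e\}}$ with $e\in S$. Two sets in the list differ by one element only if they are neighbors. So there is a link with middle $e$ and an end of signature $2\cdot\mathbf 1_S$. It shares two nodes with our triple, and hence also the third.
3. *The middle belongs to a mirrored pair.* The end signatures are opposite. If they are nonzero, the ends are consecutive ring nodes and the triple is their link. Otherwise all three frequencies are among the $\pm\Omega(a_j)$, which contain no progression.

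Finally, include the octaves. Let $R$ exceed four times the largest absolute value of the frequencies above. In any progression, the coefficients $c,c',c''\in\{0,1,2,4,\dots\}$ of $R$ must satisfy $c+c'=2c''$. Unless all three vanish, distinct ends require $\{c,c'\}=\{0,2c''\}$. The end with coefficient zero then has the frequency $\Omega(a_1)$, so the triple is an octave link.

## Appendix B: Lyapunov function and unstable fixed points of a ring

Along solutions of Eq. (9), the function $V=\sum_{l=2}^{L-1}w_l\sin\chi_l$ satisfies
$$\dot V=\sum_lf_l\dot\chi_l=\tfrac12f_2^2\ge0,$$
because the mixed terms cancel. Suppose that $f_2$ vanishes along an entire orbit. Then $\chi_2$ is constant, so $f_3=0$. Then $\chi_3$ is constant, so $f_4=0$, and so on. By LaSalle's invariance principle, every solution converges to one of the finitely many fixed points with all $\chi_l=\pm\pi/2$.

At such a point, put $D_l=w_l\sin\chi_l\ne0$. For a solution $\varepsilon(t)$ of the linearized system, the quadratic form $V_2=-\frac12\sum_lD_l\varepsilon_l^2$ satisfies
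$$\dot V_2=\tfrac12(D_2\varepsilon_2)^2.$$
A constant or periodic solution must therefore have $\varepsilon_2\equiv0$, and the same recursion gives $\varepsilon\equiv0$. Hence every fixed point is hyperbolic.

If a fixed point is a sink, then $V_2$ increases to zero along every linearized solution. This forces $D_l>0$ for all $l$, which holds only at the unique global maximum of $V$. All other fixed points have stable manifolds of lower dimension, and thus of measure zero. The maximum of $V$ is asymptotically stable and attracts all remaining initial conditions.
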